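# Detecting Quantum Chaos in Photodissociation Spectra: A Fifth-Power Law for Overlapping Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For homogeneously broadened resonances with overlap parameter $\kappa\gg1$, sampled once per linewidth at fixed signal-to-noise ratio, we construct spectra of independent lines that no test can distinguish from the random matrix cross-section on a record of $o(\kappa^5)$ levels. Their lines are slightly narrower and their intensities are not Porter–Thomas. The autocorrelation function attains the exponent five. In a periodic, band-limited model with gamma-process alternatives we find the limiting optimal error probability in closed form. There the optimal test improves the squared signal-to-noise ratio of linear autocorrelation statistics by a factor $67/3$ (orthogonal symmetry) or $49$ (unitary symmetry).

---

The photodissociation spectrum of a highly excited molecule is often not resolved into lines. Each visible feature then contains many resonances, and signatures of chaos such as the spacing distribution are out of reach. The correlation-hole method [1,2] addresses this situation by looking for level repulsion in the autocorrelation function of the raw spectrum.

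Fyodorov and Alhassid [3] obtained this function for open chaotic systems from random matrix theory. It was studied further for weakly open systems [4] and semiclassically [5]. Gorin and Seligman [6] compared chaotic with Poisson internal spectra, keeping Gaussian amplitudes in both. These works concern ensemble averages, whereas an experiment provides one finite record, whose form factor is not self-averaging [7]. The closest impossibility result known to us, due to Gu *et al.* [8], concerns efficient quantum algorithms. We know of no such bound for a measured cross-section. Here we determine how long the record must be, and how much any method can gain over the autocorrelation function.

Our starting point is a feature of the formulas of Ref. [3]. For strong overlap they give a Lorentzian $S_1$ plus a correction $S_2$ due to level correlations, and $S_2=-\partial S_1/\partial\kappa$. To this order the correlations merely replace $\kappa$ by $\kappa-1$. We show that the same replacement accounts for the entire cross-section process, up to a relative error $\kappa^{-2}$.

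We work in the homogeneously broadened regime of Ref. [3], where many weakly open channels give all resonances the same width $\Gamma$. With the mean level spacing $\Delta$ as the unit of energy and $\kappa=2\pi\Gamma$, the scaled cross-section is

$$
q(E)=\sum_j y_j\,\mathcal L_\kappa(E-E_j),\qquad \mathcal L_\kappa(E)=\int e^{-\kappa|t|/2+2\pi iEt}\,dt. \tag{1}
$$

We take (1) as the definition of the model. In the *chaotic spectrum* the $E_j$ follow the bulk limit of the Gaussian orthogonal or unitary ensemble (GOE, $\beta=1$; GUE, $\beta=2$). The $y_j$ are independent Porter–Thomas variables $\chi^2_\beta/\beta$. Put $v=2/\beta$ and $b=v-\tfrac12$. The covariance of $q$ is the Fourier transform of

$$
[v+K_\beta(t)]\,e^{-\kappa|t|}=v\,[1-bt^2+O(|t|^3)]\,e^{-(\kappa-1)|t|}. \tag{2}
$$

Here $K_\beta$ is the bounded, even form factor, with $K_1=2t-t\ln(1+2t)$ and $K_2=t$ on $[0,1]$ [9].

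In an *independent-line spectrum* the positions, intensities and width parameters form a Poisson process with mean measure $dE\,\rho(dy,d\kappa')$. Let $\mathcal C_\kappa$ be the class of such spectra with

$$
\int y\,d\rho=1,\qquad \int y^4d\rho\le100,\qquad \kappa/2\le\kappa'\le2\kappa .
$$

We leave the intensity law free because regular systems need not obey Porter–Thomas statistics [10]. Our main example is the *gamma spectrum* $G(v,\kappa')$, whose lines all have width parameter $\kappa'$ and

$$
\rho(dy)=\frac{e^{-y/v}}{vy}\,dy,\qquad \int y^p\,d\rho=(p-1)!\,v^{p-1}. \tag{3}
$$

It has infinitely many lines per unit interval, almost all of them very weak.

The data are $Y_i=q(i\Gamma)+\delta\kappa^{-1/2}\xi_i$ for $i=1,\dots,J$, with independent standard Gaussian $\xi_i$ and fixed $\delta>0$. The noise is thus a fixed fraction of the fluctuations, and the record spans $L=J\Gamma$ levels. If two laws of the data are at total variation distance $d_{TV}$, the two error probabilities of any test add up to at least $1-d_{TV}$.

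Our first result has three parts. It holds for sufficiently large $\kappa$, with constants $C$ depending only on $\delta$.

**(i)** *For $\beta=1,2$, the data from the chaotic spectrum and from $G(v,\kappa-1)$ satisfy*

$$
d_{TV}\le C\,(L/\kappa^5)^{1/2}. \tag{4}
$$

**(ii)** *One test, using the measured autocorrelation at three lags, errs with probability at most $C\kappa^5/L$ for the chaotic spectrum and for every spectrum in $\mathcal C_\kappa$.*

**(iii)** *For $\beta=1$, the class $\mathcal C_\kappa$ contains a Poisson spectrum with the same level density as the chaotic one, width parameter $\kappa-1$ and a fixed intensity law, such that $d_{TV}\to0$ whenever $\kappa\to\infty$ and $L=o(\kappa^5)$.*

To prove (i) we first place the levels on a circle of length $N$. For the chaotic spectrum we use the $N$ levels of Dyson's circular ensemble. Let $\mu$ be the probability measure with masses proportional to $y_j$ at the angles $\varphi_j=2\pi E_j/N$, and let $m_k=\int e^{-ik\varphi}d\mu$. The periodic cross-section divided by its energy average is $\operatorname{Re}F(z)$ at $z=e^{(2\pi iE-\kappa/2)/N}$, where

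$$
F(z)=1+2\sum_{k\ge1}m_kz^k=\frac{1+zf_1}{1-zf_1},\qquad f_k=\frac{a_k+zf_{k+1}}{1+\bar a_kzf_{k+1}}. \tag{5}
$$

This is the Schur algorithm [11]. One has $|f_k|\le1$ in the unit disk, and

$$
m_k=a_k\prod_{j<k}(1-|a_j|^2)+\text{a polynomial in }a_j,\bar a_j\ (j<k). \tag{6}
$$

We use a theorem of Killip and Nenciu [12], valid for all $\beta>0$. Suppose the angles have density proportional to $\prod_{i<j}|e^{i\varphi_i}-e^{i\varphi_j}|^\beta$, and the masses are independent of them and Dirichlet distributed with all parameters $\beta/2$. Then the $a_k$ are independent, $a_N$ is uniform on the unit circle, and for $k<N$ the density of $a_k$ is $p_{\theta_k}$, where

$$
p_\theta(a)=\frac\theta\pi(1-|a|^2)^{\theta-1},\qquad \theta_k=\frac{\beta(N-k)}2. \tag{7}
$$

This covers the chaotic spectrum.

For the gamma spectrum, $\mu$ is the Dirichlet process with uniform base measure of mass $\theta=N/v$. Its $a_k$ are independent with the *common* density $p_\theta$. This is the circular analogue of a result of Nakano, Trinh and Trinh [13], and we include the short argument.

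Apply (7) to $N'$ angles with $\beta'=2\theta/N'$. Their density relative to independent uniform angles is at most $N'^{\,\theta}$, because the squared Vandermonde determinant is at most $N'^{N'}$ and the normalizing constant is at least one by Jensen's inequality. Hoeffding's inequality therefore shows that their empirical measure becomes uniform as $N'\to\infty$. Given the angles, $\mu$ is a Dirichlet process whose base is $\theta$ times the empirical measure, so it converges to the required process. Since $\theta_k\to\theta$, the claim follows from (6).

We can now drive both spectra by the same noise. With independent standard complex Gaussians $\gamma_k$, set

$$
a_k=\frac{\gamma_k}{|\gamma_k|}\left(1-e^{-|\gamma_k|^2/\theta_k}\right)^{1/2},
$$

and define $a_k^0$ likewise with $\theta$ in place of $\theta_k$. Let $\lambda=e^{-1/2N}$ and $\zeta=z/\lambda$, so that $\zeta$ corresponds to the width parameter $\kappa-1$. We compare $h_k=\lambda^kf_k(z)$ with $g_k=f_k^0(\zeta)$.

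Write $u=\zeta h_{k+1}$, $x=\lambda^ka_k$ and $y=\lambda^{-k}\bar a_k$. Equation (5) reads $h_k=x+u-yuh_k$, and iteration gives

$$
h_k=u+x-yu^2-xyu+y^2u^3+O(|a_k|^3).
$$

Hence, for $t=k/N\le\frac12$,

$$
h_k=\Big(1-\frac{vA_+A_-}{N}\Big)u+\sqrt{\frac vN}\,\big(A_-\gamma_k-A_+u^2\bar\gamma_k\big)+r_k,\qquad A_\pm=\frac{e^{\pm t/2}}{\sqrt{1-t}}. \tag{8}
$$

Conditionally on the variables with larger index, $r_k$ has mean $O(N^{-3/2})$ and every $L^p$ norm $O(N^{-1})$. The same equation holds for $g_k$ with $A_\pm=1$. The key point is that $A_-=1+O(t^2)$, while the larger discrepancy $A_+-1=O(t)$ multiplies only small terms.

Fix $\kappa$ and let $N\to\infty$. For $M_{p,k}=\langle|h_k|^{2p}\rangle$, Taylor expansion of (8) gives

$$
N(M_{p,k}-M_{p,k+1})\le-p(\kappa-1)M_{p,k+1}+C_pM_{p-1,k+1}+o(1).
$$

Starting from $M_p\le1$ at $t=\frac12$, induction on $p$ yields

$$
M_{p,k}\le C_p\big(\kappa^{-p}+e^{-\kappa(1/2-t)/2}\big)+o(1).
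$$

Thus $M_{p,k}\le C_p\kappa^{-p}+o(1)$ for $t\le\frac14$, and the same holds for $g_k$.

Next put $D_k=\langle|h_k-g_k|^2\rangle$. Subtracting the two versions of (8), we find for $t\le\frac14$

$$
\begin{aligned}
N(D_k-D_{k+1})&\le-(\kappa-C)D_{k+1}+C\big\langle t|g||h-g|+t^4+t^2|g|^4\big\rangle+o(1)\\
&\le-\tfrac12\kappa D_{k+1}+C(t^4+t^2\kappa^{-2})+o(1).
\end{aligned}
$$

Here $h$ and $g$ carry the index $k+1$, and we used $Ct|g||h-g|\le\kappa|h-g|^2/4+C^2t^2|g|^2/\kappa$. Summing from $t=\frac14$ down to zero gives

$$
\limsup_{N\to\infty}D_1\le4e^{-\kappa/8}+C\int_0^\infty e^{-\kappa t/2}(t^4+t^2\kappa^{-2})\,dt\le C\kappa^{-5}. \tag{9}
$$

The moment bound with $p=4$ shows that $|h_1|,|g_1|\le\frac12$ at all $J$ energies, except with probability $CJ\kappa^{-4}+o(1)$. On this event the two cross-sections differ by at most $8|h_1-g_1|$, since $zf_1=\zeta h_1$. Shifting the noise by a vector $w$ changes its law by at most $\sqrt\kappa\,\|w\|_2/\delta$ in total variation. Therefore

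$$
d_{TV}\le CJ\kappa^{-4}+C(J\kappa^{-4})^{1/2}+o(1).
$$

Finally, the periodic data converge in law to the data from (1). Indeed, the circular and Gaussian ensembles have the same bulk limit [9], $\sum_j y_j/N\to1$, and lines farther away than $R$ contribute $O(\kappa/R)$ on average. Total variation is lower semicontinuous under this limit, and $J=2\pi L/\kappa$. This proves (i). The bound in terms of $J$ holds for any $J$ prescribed energies.

To prove (ii), put $X_i=\sqrt\kappa\,(Y_i-1)$ and

$$
\mathcal T=\sum_{l=1}^3\frac{\psi_l}{J-3}\sum_{i=1}^{J-3}X_iX_{i+l}.
$$

With $x_0=1-1/\kappa$, the bounded weights $\psi_l$ are defined by the partial fraction identity

$$
\Psi(x)=\sum_{l=1}^3\frac{2x\,\psi_l}{x^2+l^2}=\frac{2x\,(x^2-x_0^2)^2}{(x^2+1)(x^2+4)(x^2+9)}. \tag{10}
$$

For independent lines, Campbell's formula gives

$$
\langle\mathcal T\rangle=\int y^2\,\Psi(\kappa'/\kappa)\,d\rho\ge0.
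$$

In (2), multiplication by $t^2$ amounts to two derivatives with respect to the width parameter. For the chaotic spectrum, therefore,

$$
\langle\mathcal T\rangle=-vb\,\Psi''(x_0)\,\kappa^{-2}+O(\kappa^{-3}).
$$

Since $vb\ge\frac12$ and $\Psi''(x_0)\to4/25$, we declare chaos when $\mathcal T<-\kappa^{-2}/25$.

By Chebyshev's inequality it suffices to show that $\operatorname{Var}\mathcal T\le C/J$. This follows if $|\operatorname{Cov}(X_0,X_j)|$ and the fourth cumulants $|\operatorname{cum}(X_0,X_l,X_j,X_{j+l})|$ have bounded sums over $j$.

In the chaotic case, the cumulant measures of $\sum_jy_j\delta_{E_j}$ are finite combinations of Dyson's cluster functions. These are sums of cyclic products of kernel entries of size $O((1+|E|)^{-1})$ [9]. By Young's inequality they are absolutely integrable with one variable fixed. Since $\int\mathcal L_\kappa=1$ and $\sum_j\mathcal L_\kappa(E-j\Gamma)\le C/\kappa$, the two sums are $O(1)$ and $O(1/\kappa)$.

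For $\mathcal C_\kappa$ the same bounds follow from Campbell's formula, because $\mathcal L_{\kappa'}\le2\mathcal L_\kappa$ and the second and fourth moments of $\rho$ are bounded. This proves (ii).

To prove (iii) we need a *probability* law $\rho$ with the moments (3) for $v=2$ and $1\le p\le6$. Let $x_i,\omega_i$ be the nodes and weights of three-point Gauss–Laguerre quadrature. Atoms of mass $\omega_i/(2x_i)$ at $y=2x_i$ have these six moments. The nodes satisfy $1/x_i=3-\frac32x_i+\frac16x_i^2$, so the total mass is

$$
\tfrac12\left(3-\tfrac32+\tfrac13\right)=\tfrac{11}{12}<1.
$$

Spread the remaining mass uniformly over $[0,\epsilon]$. For small $\epsilon$, the implicit function theorem restores the six moments by adjusting the positions and masses of the atoms, since the Jacobian is a nonsingular confluent Vandermonde matrix.

By (i), it suffices to compare this spectrum with $G(2,\kappa-1)$ for $L\le\kappa^5$. Cover the record, together with a margin $\kappa^5$ on each side, by blocks of length $B=\lfloor\kappa^{9/10}\rfloor$. In each block rescale the positions to $u_j\in[0,1]$ and form the vector $(\sum_jy_ju_j^r)_{0\le r\le59}$.

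In either spectrum this vector is a sum of $B$ independent copies of a fixed vector with all moments finite and nonsingular covariance. That fixed vector also has a nonzero absolutely continuous component, supplied by sixty lines with continuously distributed intensities. Under these conditions the Edgeworth expansion through order $B^{-5}$ holds with error $o(B^{-5})$ in total variation [14]. Its term of order $B^{-j/2}$ involves only cumulants up to order $j+2$, so the two expansions agree through order $B^{-2}$.

In standardized coordinates, restrict both expansions to the ball of radius $\ln B$, losing mass $o(B^{-5})$. On this ball each is $1+o(1)$ times the Gaussian density. Their difference is bounded by that density times $B^{-5/2}$ times a fixed polynomial. The squared Hellinger distance for one block is thus $O(B^{-5})$. The blocks are independent, so for all of them together it is $O(\kappa^5B^{-6})\to0$. We can therefore couple the spectra so that all block vectors agree with probability tending to one.

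Now replace the Lorentzian on each block by its Taylor polynomial of degree 59, and the outside lines by their common mean. The resulting approximation to $q(i\Gamma)$ depends only on the block vectors. Its mean absolute error is $O((B/\kappa)^{60})+O(\kappa^{-13/2})=O(\kappa^{-6})$. After adding the noise, this costs $O(J\kappa^{1/2}\kappa^{-6})\to0$ in total variation, which proves (iii).

The exponent five leaves open the constant factor that can be gained over the autocorrelation function. We determine it for the periodic spectra introduced above. The data are now the normalized Fourier coefficients

$$
c_k=e^{-\kappa k/2N}m_k,\qquad 1\le k\le n,
$$

known without noise. This describes an ideal measurement up to a fraction $\tau=n/N$ of the Heisenberg time. We allow any $\kappa\ge2$, possibly depending on $N$. The alternatives are all $G(v',\kappa')$ with $v/2\le v'\le2v$, $\kappa'>0$ and $|\kappa'-\kappa|\le1/\tau$.

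The risk of a test is its error probability for the chaotic spectrum plus its largest error probability over the alternatives. Let $N\to\infty$ with $N\tau^5\to s\in(0,\infty)$.

**(iv)** *For $\beta=1,2$, the smallest possible risk converges to*

$$
\operatorname{erfc}\sqrt{\sigma^2/8},\qquad \sigma^2=s\left(\frac{b^2}{180}+\frac{v^2}{15}\right). \tag{11}
$$

**(v)** *Against the least favorable alternative, constructed below, the largest squared signal-to-noise ratio of a statistic linear in the autocorrelation data $|c_k|^2$ converges to $sb^2/180$.*

The ratio in (v) is the squared difference of the two means divided by the variance under the alternative. The risk (11) is that of a Gaussian statistic for which this ratio equals $\sigma^2$. The gain is thus

$$
1+\frac{12v^2}{b^2}=\begin{cases}67/3,&\beta=1,\\ 49,&\beta=2.\end{cases} \tag{12}
$$

At a given resolution $s$ is proportional to $N$, so (12) is also the saving in the number of levels needed for a given signal-to-noise ratio.

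For the proof, parametrize the alternatives by

$$
\theta'=N/v'=\theta(1+\alpha_0\tau^2),\qquad \kappa'=\kappa-1+\alpha_1\tau,
$$

and suppose first that $\alpha=(\alpha_0,\alpha_1)$ converges. Put $\lambda=e^{-(\kappa-\kappa')/2N}<1$ and $(\Lambda a)_k=\lambda^ka_k$. Chaotic data with moments $m_k$ correspond, under the alternative, to moments $\lambda^km_k$. Let $a_k'$ be their Schur parameters. By (6),

$$
a_k'=s_ka_k+w_k,\qquad s_k=\lambda^k\prod_{j<k}\frac{1-|a_j|^2}{1-|a_j'|^2}, \tag{13}
$$

where $s_k$ and $w_k$ depend only on $a_1,\dots,a_{k-1}$. The logarithm of the likelihood ratio is therefore

$$
\ell_\alpha=\sum_{k\le n}\ln\frac{p_{\theta_k}(a_k)}{s_k^2\,p_{\theta'}(a_k')}. \tag{14}
$$

To expand (14) we need a deterministic stability estimate for the Schur algorithm. For $x,y\in\mathbb C^n$ define

$$
T=\begin{pmatrix}1&x_1\\y_1&1\end{pmatrix}\cdots\begin{pmatrix}1&x_n\\y_n&1\end{pmatrix},\qquad \mathcal R(x,y)=\frac{T_{12}}{T_{22}}.
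$$

For $x_k=a_kz^k$ and $y_k=\bar a_kz^{-k}$, this is $zf_1(z)$ with the parameters after $a_n$ set to zero. The function $\mathcal R$ is odd, and its expansion begins

$$
\mathcal R=\sum_kx_k-\sum_{l\le i,\ l<j}x_iy_lx_j+\cdots. \tag{15}
$$

Pad the vectors with zeros to length $2^\nu$, where $\nu=\lceil\log_2n\rceil$, and introduce the norm

$$
V(x,y)^2=\sum_{I\ \rm dyadic}\Big(\Big|\sum_{k\in I}x_k\Big|^2+\Big|\sum_{k\in I}y_k\Big|^2\Big).
$$

Write the matrix product over $I$ as $1+A_I+E_I$, with $A_I$ its linear part, and put $e_r=\sum_{|I|=2^r}\|E_I\|$. Then $e_0=0$, and multiplying the two halves of each interval gives

$$
e_{r+1}\le e_r+\sum_{|I|=2^r}\|A_I\|^2+e_r^2.
$$

If $V^2\le1/(4\nu)$, induction yields $e_r\le2V^2$. For large $n$ it follows that $\|T-1\|\le\frac12$, so $\mathcal R$ is holomorphic and bounded by one on this ball. By Cauchy's estimate, its part of degree at least $p$ has Lipschitz constant $C\nu^{p/2}\varepsilon^{p-1}$ on the ball $V\le\varepsilon$, provided $\varepsilon\le1/(8\sqrt\nu)$.

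For a pair $U=(u,\tilde u)$ put $U(z)=(u_kz^k,\tilde u_kz^{-k})_{k\le n}$ and $\|U\|_*=\sup_{|z|=1}V(U(z))$. Then $\|U\|_*\le2\sqrt n\,\|U\|_2$, and the circle average of $V(U(z))^2$ is $(\nu+1)\|U\|_2^2$. Let $\mathcal N(U)$ consist of the Fourier coefficients $1,\dots,n$ of $\mathcal R(U(z))$. Bessel's inequality gives, for $p=3,5$ and $\|U\|_*,\|U'\|_*\le\varepsilon$,

$$
\|\mathcal N_{\ge p}(U)-\mathcal N_{\ge p}(U')\|_2\le C\nu^{(p+1)/2}\varepsilon^{p-1}\|U-U'\|_2. \tag{16}
$$

Below, $\tilde O$ allows powers of $\ln N$ and holds uniformly in $k$, with probability tending to one under the chaotic law. Recall that $N\asymp\tau^{-5}$ and $n\asymp\tau^{-4}$. Consider the pairs

$$
U_1=(\Lambda a,\Lambda^{-1}\bar a),\qquad U_2=(\Lambda a,\Lambda\bar a),\qquad U_3=(a',\bar a').
$$

By (7), $|a_k|=\tilde O(N^{-1/2})$, so $\|U_1-U_2\|_2=\tilde O(\tau^{3/2})$. Hoeffding's inequality for the independent phases, with a polynomial-size net in $\lambda\le|z|\le1/\lambda$, bounds every dyadic sum $\sum_Ia_kz^k$ by $\tilde O(\sqrt{|I|/N})$. Hence $\|U_1\|_*,\|U_2\|_*=\tilde O(\tau^{1/2})$, uniformly for all damping factors between $\lambda$ and one.

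The definition of $a'$ says that $\mathcal N(U_3)=\mathcal N(U_1)$. Thus $d=a'-\Lambda a$ satisfies

$$
d=[\mathcal N_{\ge3}(U_1)-\mathcal N_{\ge3}(U_2)]+[\mathcal N_{\ge3}(U_2)-\mathcal N_{\ge3}(U_3)]. \tag{17}
$$

As long as $\|U_3-U_2\|_*\le\tau^{1/4}$, Eq. (16) gives

$$
\|d\|_2\le\tilde O(\tau^{5/2})+\tilde O(\tau^{1/2})\|d\|_2.
$$

Then $\|d\|_2=\tilde O(\tau^{5/2})$, and consequently $\|U_3-U_2\|_*=\tilde O(\tau^{1/2})$. The assumed bound therefore persists as the damping factor moves continuously from one, where $d=0$, to $\lambda$.

Applying (16) again, both the second bracket of (17) and the terms of degree at least five in the first are $\tilde O(\tau^{7/2})$. Up to this error in $\|\cdot\|_2$, Eq. (15) gives

$$
d_k=-\lambda^k\sum_{\substack{l\le i,\ l<j\\ i+j=k+l}}(1-\lambda^{2l})\,a_i\bar a_la_j. \tag{18}
$$

Since $\|a\|_2\|d\|_2=\tilde O(\tau^3)$, Eq. (13) gives

$$
s_k\lambda^{-k}-1=-\sum_{l<k}(1-\lambda^{2l})|a_l|^2+\tilde O(\tau^3)=-\frac{vk^2}{2N^2}+\tilde O(\tau^3).
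$$

The last step uses Kolmogorov's maximal inequality. The terms $i=l$ in (18) are thus absorbed in $s_ka_k$. With $\epsilon_k=\theta's_k^2/\theta_k-1$ we obtain

$$
\epsilon_k=\tau^2\phi_\alpha(k/n)+\tilde O(\tau^3),\qquad \phi_\alpha(u)=\alpha_0+\alpha_1u-bu^2, \tag{19}
$$

$$
\|w-W\|_2=\tilde O(\tau^{7/2}),\qquad W_k=-\frac1N\sum_{\substack{l<i,\ l<j\\ i+j=k+l}}l\,a_i\bar a_la_j. \tag{20}
$$

In (20) we replaced $\lambda^k(1-\lambda^{2l})$ by $l/N$. The relative error of each coefficient is $O(\tau)$ and distinct monomials are orthogonal, so the mean squared error is $O(\tau^7)$.

The same orthogonality gives, for fixed $0<u\le1$,

$$
\Big\langle\theta\sum_{k\le un}|W_k|^2\Big\rangle\sim\frac{2}{N^2\theta^2}\sum_{k\le un}\sum_{l<k}l^2(k-l)\longrightarrow\frac{sv^2u^5}{30}. \tag{21}
$$

The variance of this sum is $O(1/n)$. To see this, write the sum in the variables $\sqrt\theta\,a_k$, which have bounded moments. It consists of monomials of degree six with coefficients $O(n^{-3})$, whose indices obey one linear constraint. Two monomials are correlated only if they share an index and their twelve factors can be matched into six conjugate pairs. If some pair joins the two monomials, the linear constraint removes one of the six free indices. Otherwise the shared index removes one. So only $O(n^5)$ terms contribute.

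The sum in (21) therefore converges in probability. Its limit is continuous in $u$, so also $\max_k\theta|W_k|^2\to0$ in probability.

Both $|a_k|^2$ and $|a_k'|^2$ are $\tilde O(1/N)$. Replacing each density $p_\theta(a)$ in (14) by $(\theta/\pi)e^{-\theta|a|^2}$ thus costs $\tilde O(\tau)$ in total, and

$$
\ell_\alpha=\sum_k\Big[\epsilon_k(\theta_k|a_k|^2-1)+\tfrac12\epsilon_k^2+2\theta's_k\operatorname{Re}(\bar a_kw_k)+\theta'|w_k|^2\Big]+o(1).
$$

Now substitute (19) and (20). Apart from a negligible centering, the errors in the first and third terms are martingales with predictable quadratic variation $\tilde O(\tau^2)$. They vanish in probability, leaving

$$
\ell_\alpha=\tau^2\sum_k\phi_\alpha(k/n)(\theta_k|a_k|^2-1)+2\theta\operatorname{Re}\sum_k\bar a_kW_k+\tfrac12\sigma_\alpha^2+o_P(1), \tag{22}
$$

where

$$
\sigma_\alpha^2=s\Big(\int_0^1\phi_\alpha^2\,du+\frac{v^2}{15}\Big).
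$$

The two sums in (22) have conditionally uncorrelated increments, by rotation invariance. Their conditional variances converge by (21), and the bound on $\max_k\theta|W_k|^2$ gives the conditional Lindeberg condition. The martingale central limit theorem [15] makes them asymptotically independent Gaussians. So $\ell_\alpha$ tends to a Gaussian of mean $\sigma_\alpha^2/2$ and variance $\sigma_\alpha^2$, and the two laws of the data are mutually contiguous [16].

The variance is smallest for $\phi_*(u)=-b(u^2-u+\frac16)$, where it equals $\sigma^2$. This choice defines the least favorable alternative and its log-likelihood ratio $\ell_*$. The Neyman–Pearson lemma shows that the limiting risk is at least (11).

Conversely, $\phi_*$ is orthogonal to affine functions, so the limiting covariance of $\ell_*$ with every $\ell_\alpha$ is $\sigma^2$. By Le Cam's third lemma [16], under every alternative with bounded $\alpha$ the statistic $\ell_*$ tends to a Gaussian of mean $-\sigma^2/2$ and variance $\sigma^2$. The test $\ell_*>0$ thus attains (11) on these alternatives.

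It remains to exclude large $\alpha$. The Fourier coefficients of a gamma process of unit scale have joint cumulants $(p-1)!\,\theta'$ of order $p$ when their indices sum to zero, and zero otherwise. The total mass is independent of the $m_k$. Hence $\langle|m_k|^2\rangle=1/(\theta'+1)$ and

$$
\frac{\operatorname{Cov}(|c_k|^2,|c_l|^2)}{\langle|c_k|^2\rangle\langle|c_l|^2\rangle}=\frac{\theta'(\theta'+1)\delta_{kl}+2\theta'}{(\theta'+2)(\theta'+3)}. \tag{23}
$$

Let $Z_1,Z_2$ be the averages of $(\theta+1)e^{(\kappa-1)k/N}|c_k|^2$ over the first and second groups of $\lfloor n/2\rfloor$ indices. Under an alternative, the terms have means

$$
\frac{\theta+1}{\theta'+1}\,e^{-\alpha_1\tau^2k/n}.
$$

Throughout the allowed family, $|\langle Z_1\rangle-1|+|\langle Z_2\rangle-1|$ is therefore comparable to $|\alpha|/\sqrt n$, while (23) gives variances $O(1/n)$.

Declare chaos only if $\ell_*>0$ and $|Z_1-1|+|Z_2-1|\le H/\sqrt n$. Alternatives with $|\alpha|\to\infty$ then pass with probability tending to zero. By contiguity, the extra limiting error for the chaotic spectrum tends to zero as $H\to\infty$. Every sequence of alternatives has a subsequence along which $\alpha$ converges or $|\alpha|\to\infty$, so (iv) follows.

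For (v), the chaotic spectrum has

$$
\langle|m_k|^2\rangle=\frac{1+K_\beta(k/N)/v+O(1/N)}{\theta+1},
$$

by the form factor of the circular ensembles [9]. Using (2), the relative difference between the two means of $|c_k|^2$ is $\tau^2\phi_*(k/n)+O(\tau^3)$. The matrix (23) tends to the identity in operator norm, because $n/\theta'\to0$. By the Cauchy–Schwarz inequality, the best linear statistic has squared signal-to-noise ratio tending to $s\int_0^1\phi_*^2\,du=sb^2/180$. This proves (v). The rest of the information is carried by the four-point sum $\sum_k\bar a_kW_k$ in (22).

In conclusion, at fixed signal-to-noise ratio and one sample per linewidth, order $\kappa^5$ homogeneously broadened resonances are necessary and sufficient to separate a chaotic spectrum from the class $\mathcal C_\kappa$ of independent-line spectra. For the GOE this remains true when the level density is known. The autocorrelation function of Ref. [3] already has the optimal exponent. In the periodic model with gamma alternatives, its linear statistics can be improved by exactly the factor (12).

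The lower bound relies on the intensity law being unknown and on the linewidth not being known to better than $\Delta/2\pi$. Prior knowledge of either can make detection easier. We have not treated systems with few channels or with transmission coefficients of order one.
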